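# How Many Dynamical Models Must Be Run? Optimal Tradeoffs Between Tracking Regret and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical model lets an online forecaster follow a rapidly changing environment. When the right model is unknown, the usual remedy is to run one forecaster for every candidate. This paper determines, up to logarithmic factors, the smallest tracking regret attainable over $T$ rounds with $k\gtrsim\log^2T$ model evaluations per round. The result covers contractive models indexed by any compact metric space, and comparators that switch between models and deviate from them. For a Lipschitz family with $n$ parameters, the optimal regret against the best trajectory is $\sqrt T+Tk^{-1/(2n)}$ for deterministic forecasters and $\sqrt T+T(kT)^{-1/(2n+2)}$ for randomized ones. Thus the grid of $T^n$ models used by Hall and Willett to reach regret $\sqrt T$ is essentially unavoidable, while smaller grids can be beaten by a polynomial factor. The lower bounds hold even if past and future models may be evaluated at any time.

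## 1 Introduction

In many streaming problems the quantity being tracked moves quickly but in a structured way. A scene drifts across a camera, or activity spreads through a network. A model of this motion is valuable, but it is often known only up to some parameters, and applying it may require a call to an expensive simulator. The number of candidate models that can be advanced at each time step then limits the accuracy of tracking.

Hall and Willett [1] brought dynamical models into online convex optimization through Dynamic Mirror Descent (DMD). For a known contractive model, their regret bound grows with the comparator's total deviation $V$ from that model. Zhang, Lu and Zhou [2] sharpened the bound to the optimal order $\sqrt{T(1+V)}$. For an unknown model, Hall and Willett run DMD for every member of a finite family, or for every point of a grid over a parametric family. With $n$ parameters, their covering theorem needs about $T^n$ grid points to give regret near $\sqrt T$. They observe that a coarser grid trades regret for computation. To our knowledge, the best possible tradeoff has not been determined.

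The closest solved problem is prediction with limited advice. A learner that consults $k$ of $N$ experts per round has optimal regret about $\sqrt{NT/k}$ [3, 4], and guarantees on every interval are possible with two queries per round [5]. Related multiscale algorithms limit the learner's memory [6, 7] or the number of experts it ever follows [8]. In those problems an expert's current loss is simply part of the input.

A dynamical model, however, only transports a state, and that state is lost when the model stops being run. State can be a severe obstacle. Competing with finite-state policies under bandit feedback costs $T/\mathrm{polylog}\,T$ [9], and experts that learn only while selected require special treatment [10]. In our setting, one could restart DMD every $L$ rounds and apply limited advice to the resulting blocks. This costs $T/\sqrt L+\sqrt{TLN/k}$, which is at best $T^{3/4}(N/k)^{1/4}$.

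This paper gives matching upper and lower bounds. For comparators that follow one model exactly, the optimal rates are as follows, up to logarithmic factors and the trivial cap of order $T$.

| Family | Deterministic | Randomized |
|---|---|---|
| $N$ unrelated models | $T$, whenever $N>1000k$ | $\sqrt T+\sqrt{NT/k}$ |
| Lipschitz in $\alpha\in[0,1]^n$ | $\sqrt T+Tk^{-1/(2n)}$ | $\sqrt T+T(kT)^{-1/(2n+2)}$ |

For a finite family, contractive models therefore cost no more than stateless experts. For a parametric family, each parameter counts twice: gridding stateless Lipschitz experts would give $T(kT)^{-1/(n+2)}$.

### 1.1 Organization of paper and main contributions

Section 2 defines the evaluation budget. Section 3 scores each model by a sum of bounded credits, each computable from a separate simulation. Section 4 samples these credits to compete with a finite family on every interval. Section 5 treats general parameter spaces and states the lower bounds. Section 6 lists the remaining gaps, and all proofs are in the appendix.

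The lower bounds and the randomized upper bound are the main contributions. The deterministic upper bound is essentially a combination of [1] and [2], included to show that it cannot be improved.

## 2 Problem formulation

Let $\Theta$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$ with $0\in\Theta$, and let $\Pi$ be the projection onto $\Theta$. Let $(\mathcal A,\mathrm{dist})$ be a compact metric space of parameters. Fix $T\ge2$ and put $J=\lceil\log_2T\rceil$.

Before play begins, the Environment chooses convex losses $\ell_t:\Theta\to\mathbb R$ with subgradients $\nabla\ell_t$ of norm at most one. It also chooses dynamical models $\Phi_t:\Theta\times\mathcal A\to\Theta$ satisfying

$$
\|\Phi_t(\theta,\alpha)-\Phi_t(\theta',\alpha)\|\le\|\theta-\theta'\|,\qquad
\|\Phi_t(\theta,\alpha)-\Phi_t(\theta,\beta)\|\le \mathrm{dist}(\alpha,\beta). \tag{1}
$$

These are the contraction and Lipschitz conditions of [1, Theorem 4] in Euclidean geometry. A finite family of unrelated contractive models is the case in which all nonzero distances equal $2$.

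In round $t$ the Forecaster predicts $\hat\theta_t\in\Theta$ and then receives $\ell_t$. Its regret against a comparator $\boldsymbol\theta=(\theta_1,\dots,\theta_T)\in\Theta^T$ is

$$R_T(\boldsymbol\theta)=\sum_{t=1}^T\big(\ell_t(\hat\theta_t)-\ell_t(\theta_t)\big).$$

For an integer $1\le M\le T$ and for $V\ge0$, let $\mathcal C(M,V)$ be the set of comparators such that

$$\sum_{t=1}^{T-1}\|\theta_{t+1}-\Phi_t(\theta_t,\beta_t)\|\le V$$

for some parameter sequence $(\beta_t)$ with at most $M-1$ switches.

The Forecaster knows $T$, $\Theta$ and $\mathcal A$. It learns about the models only through *evaluations*, in which it names $(s,\theta,\alpha)$ and receives the exact vector $\Phi_s(\theta,\alpha)$.

**Definition 1 (Budget).** A *streaming* Forecaster with budget $k$ makes at most $k$ evaluations after receiving $\ell_t$, all of the current model $\Phi_t$. An *unrestricted* Forecaster with budget $k$ makes at most $kT$ evaluations in total, at any times, of past, present or future models. In both cases evaluations may be chosen adaptively.

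Our algorithms are streaming, and our lower bounds apply to unrestricted Forecasters. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Multilevel dynamic mirror descent

Fix candidates $\alpha_1,\dots,\alpha_N\in\mathcal A$. In this section and the next we take $T=2^J$, appending rounds with zero losses and identity models if necessary. A *block* is a dyadic interval $\{a2^j+1,\dots,(a+1)2^j\}\subseteq\{1,\dots,T\}$. Put

$$\Lambda=\log_2(2NT),\qquad \kappa=4\sqrt\Lambda,\qquad r_t(\theta)=\tfrac12\big(1+\ell_t(0)-\ell_t(\theta)\big).$$

The reward $r_t$ is concave and takes values in $[0,1]$. For an interval $I$ and a comparator $\boldsymbol\theta$, write

$$W_I=\sum_{t\in I}r_t(\hat\theta_t),\qquad V_I(i)=\sum_{t:\;t,\,t+1\in I}\|\theta_{t+1}-\Phi_t(\theta_t,\alpha_i)\|.$$

The *copy* $(i,I)$ is DMD with model $i$ on block $I$. It starts at $0$, and its iterates $x_t=x_t^{i,I}$ satisfy

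$$x_{t+1}=\Phi_t\Big(\Pi\big(x_t-|I|^{-1/2}\nabla\ell_t(x_t)\big),\alpha_i\Big),\qquad t,\,t+1\in I.$$

Subgradients are selected by a fixed rule. The iterates are therefore determined by the Environment alone, whether or not the copy is actually run.

The Forecaster decides whether to run a copy no later than the start of its block, and always has at least one copy running. It combines them by a multiplicative rule of the kind used for strongly adaptive regret [11]. Each copy has initial weight $w_{i,I}=1$ and rate $\lambda_I=\min\{1/2,\sqrt{\Lambda/|I|}\}$. With sums and updates restricted to the running copies,

$$
\hat\theta_t=\frac{\sum\lambda_Iw_{i,I}\,x^{i,I}_t}{\sum\lambda_Iw_{i,I}},\qquad
w_{i,I}\leftarrow w_{i,I}\Big(1+\lambda_I\big(r_t(x_t^{i,I})-r_t(\hat\theta_t)\big)\Big). \tag{2}
$$

Model $i$ is *tracked on $I$* if the copies $(i,B)$ are run for all blocks $B\subseteq I$. This takes at most $J$ evaluations per round.

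### 3.1 Scores and credits

We define a *score* $S_I(i)$ recursively. Let $S_I^-(i)$ be the sum of the scores of the two halves of $I$, or zero if $|I|=1$. Set

$$
\begin{aligned}
A_I(i)&=\sum_{t\in I}r_t(x_t^{i,I})-2\sqrt{\Lambda|I|},\\
G_I(i)&=\min\Big\{\kappa\sqrt{|I|},\ \big(A_I(i)-S_I^-(i)\big)_+\Big\},\\
S_I(i)&=S_I^-(i)+G_I(i)=\sum_{\text{blocks }B\subseteq I}G_B(i).
\end{aligned}
$$

The *credit* $G_I(i)$ measures the benefit of running model $i$ across $I$ without a restart. It can be computed by tracking $i$ on $I$ alone. The benefit itself may be of order $|I|$, but the credit is capped at $\kappa\sqrt{|I|}$. The next lemma shows that the capped score is both attainable and large enough.

**Lemma 2 (Properties of the score).** *For every block $I$ and model $i$:*

*(a) $0\le S_I(i)\le|I|$, and $W_I\ge S_I(i)$ if $i$ is tracked on $I$.*

*(b) Every comparator satisfies $\sum_{t\in I}r_t(\theta_t)\le S_I(i)+10\kappa\sqrt{|I|(1+V_I(i))}$.*

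Because of the cap, the squared credits of any one block length sum to at most $\kappa^2T$. Long simulations can then be subsampled with the same variance bound as short ones. Estimating a quantity through corrections at successive resolutions is the principle of multilevel Monte Carlo [12].

## 4 Prediction with a finite family of dynamical models

Algorithm 1 takes an integer $1\le h\le N$. Let $q=h/N$, let $b$ be the smallest power of two with $b\ge144\Lambda^2$, and put $\rho=8\kappa\sqrt{b/q}$.

Every block $B$ receives a random set $E_B$ of $h$ models. The credits of these models give the estimates

$$
\hat S_I(i)=\frac1q\sum_{\substack{\text{blocks }B\subseteq I\\ |B|\le q|I|}}G_B(i)\,\mathbf 1[i\in E_B]. \tag{3}
$$

> **Algorithm 1: Sampled multilevel DMD**
>
> For $t=1,\dots,T$:
>
> 1. For each block $I$ beginning at $t$, draw $E_I$ uniformly among the $h$-element sets of models, independently of the past. Track its members on $I$.
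> 2. For each such $I$ with $|I|\le T/b$, let $P$ be the block of length $b|I|$ containing $I$. Draw two *leaders* independently from
> $$p_I(i)\ \propto\ 2^{\sum_{I'}\hat S_{I'}(i)/(\rho\sqrt{|I|})},$$
> where $I'$ ranges over the earlier blocks of length $|I|$ in $P$. Track both leaders on $I$.
> 3. Predict by (2) and receive $\ell_t$. Update the weights and the running copies, and record the credits of tracked models on blocks ending at $t$.

In each round, at most $h+2$ models are selected for each of the $J$ block lengths greater than one. The algorithm therefore makes at most $3hJ^2$ evaluations per round.

**Theorem 3 (Regret on every interval).** *With probability at least $1-1/T$, Algorithm 1 satisfies*

$$
\sum_{t\in I}\big(\ell_t(\hat\theta_t)-\ell_t(\theta_t)\big)\le C\Lambda^{3/2}\sqrt{\frac{N|I|}{h}}+C\sqrt{\Lambda|I|\big(1+V_I(i)\big)}
$$

*simultaneously for all intervals $I$, models $i$ and comparators. If every copy is run instead, which takes at most $NJ$ evaluations per round, the bound holds deterministically without its first term.*

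The proof is an induction on block length. A guarantee on short blocks limits how far any model can get ahead during one of them, an idea also used in [6, 7]. An ordinary experts bound over $b$ sub-blocks would multiply the regret by $\sqrt{b\log N}$, whereas the induction can afford only $\sqrt b$.

The second leader removes this excess. By Lemma 2(a), the Forecaster earns at least the better of the two leaders' scores. Bhaskara et al. [13] showed that receiving the better of two suitably drawn experts gives regret independent of the horizon. We prove the form of that fact needed here, which leads to a factor $O(\Lambda)$.

## 5 Parametric dynamical models

### 5.1 Covering under a budget

Let $\varepsilon_N$ be the smallest radius for which $N$ closed balls cover $\mathcal A$, and define

$$\Gamma=\min_{N\ge1}\Big\{T\varepsilon_N+\frac{MN}{k}\Big\}.$$

The first term is the deviation caused by discretizing the parameter. The second is the cost of searching the cover once per segment.

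**Theorem 4 (Upper bounds).** *If $k\ge3J^2$, there is a randomized streaming Forecaster with budget $k$ such that, for all $V\ge0$ and $\boldsymbol\theta\in\mathcal C(M,V)$,*

$$\mathbb E R_T(\boldsymbol\theta)\le C\log^{5/2}(kT)\sqrt{T\min\{T,\ M+V+\Gamma\}}.$$

*If $k\ge J$, there is a deterministic streaming Forecaster with budget $k$ such that*

$$R_T(\boldsymbol\theta)\le C\log^{1/2}(kT)\sqrt{T\min\{T,\ M+V+T\varepsilon_{\lfloor k/J\rfloor}\}}.$$

### 5.2 Lower bounds

These rates are optimal for every parameter space of diameter at least one.

**Theorem 5 (Lower bounds).** *Let $\mathcal A$ have diameter at least one, let $k\ge1$, and let $\Theta$ be the unit ball in dimension $d\ge2000kT$. For every unrestricted Forecaster with budget $k$, there are linear losses, models satisfying (1), and a comparator $\boldsymbol\theta\in\mathcal C(M,V)$ such that*

$$\mathbb E R_T(\boldsymbol\theta)\ge c\sqrt{T\min\{T,\ M+V+\Gamma\}}.$$

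*If the Forecaster is deterministic, they can be chosen so that*

$$R_T(\boldsymbol\theta)\ge c\sqrt{T\min\{T,\ M+V+T\varepsilon_{1000k}\}}.$$

*For streaming Forecasters, both statements already hold in dimension $d\ge C\log(kT)$.*

The construction repeats three stages.

1. For $L$ rounds, parameters as close as $2/L$ steer the state to mutually orthogonal points.
2. The state passes through $L$ random orthogonal matrices.
3. A threshold map gives a hint about the coming losses, but only to states near the trajectory of one hidden parameter.

Testing a parameter requires carrying its state through all $L$ matrices. Random rotations are a familiar device in oracle lower bounds; see, for example, [14]. The main point here is that carrying linear combinations of many states saves only a constant factor.

### 5.3 The tradeoff between regret and computation

**Corollary 6 (Minimax rates).** *Let $k\ge3J^2$, and take the worst case over dimensions, domains, losses and models. Up to a factor $C\log^{5/2}(kT)$, the minimax regret against $\mathcal C(M,V)$ is the same for streaming and unrestricted Forecasters. It is the smaller of $T$ and the following quantity.*

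*(a) For $N$ unrelated models and randomized Forecasters:*
$$\sqrt{T(M+V)}+\sqrt{MNT/k}.$$

*(b) For $\mathcal A=[0,1]^n$ with the maximum norm and randomized Forecasters:*
$$\sqrt{T(M+V)}+T\Big(\frac{M}{kT}\Big)^{1/(2n+2)}.$$

*(c) For the same $\mathcal A$ and deterministic Forecasters:*
$$\sqrt{T(M+V)}+Tk^{-1/(2n)}.$$

To compare with [1], fix $n$ and take $M=1$, $V=0$ and $k\asymp T^{\gamma n}$ with $0<\gamma\le1$. The optimal exponents of $T$ are

$$1-\frac\gamma2\quad\text{(deterministic)},\qquad 1-\frac{\gamma n+1}{2n+2}\quad\text{(randomized)}.$$

Randomization strictly improves the exponent for every $\gamma<1$, but neither exponent reaches $1/2$ before $\gamma=1$. A general method with regret near $\sqrt T$ and polylogarithmic cost per round therefore cannot exist. Further structure, such as the additive dynamics of [1, Section 5.2], is necessary.

The lower bound also corrects [1, Corollary 5], which states a discretization term $T^{1-\gamma n}$ for a grid of $O(T^{\gamma n})$ models. For $0<\gamma<1$, no deterministic method meets that bound with a constant independent of $d$ and $T$. Substituting the grid into [1, Theorem 4] gives $T^{3/2-\gamma}$, and the best possible term is $T^{1-\gamma/2}$.

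## 6 Conclusions and future directions

The covering radii of the parameter space determine the tradeoff between tracking regret and model evaluations. Running a fixed cover is essentially optimal among deterministic methods, and sampling simulations of many lengths is essentially optimal among randomized ones. Saving evaluations for later, replaying old models and inspecting future ones improve the rates by at most logarithmic factors.

We have not determined those logarithmic factors, and our randomized upper bound does not cover budgets below $3J^2$. The hard instances use time-varying models, a nonlinear threshold, and a dimension that grows at least logarithmically with $T$. Better tradeoffs may be possible for time-invariant models, for affine models, or in fixed dimension.

## Appendix A: Proofs

We repeatedly use $\sum_{j\ge0}2^{-j/2}<3.5$.

### A.1 Proof of Lemma 2

We begin with two standard estimates.

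*Regret of one copy, as in [1].* Let $x_t=x_t^{i,I}$, $\eta=|I|^{-1/2}$ and $\tilde x_{t+1}=\Pi(x_t-\eta\nabla\ell_t(x_t))$. Convexity and the nonexpansiveness of $\Pi$ give

$$2\eta\big(\ell_t(x_t)-\ell_t(\theta_t)\big)\le\|x_t-\theta_t\|^2-\|\tilde x_{t+1}-\theta_t\|^2+\eta^2.$$

For $t,t+1\in I$, put $v_t=\|\theta_{t+1}-\Phi_t(\theta_t,\alpha_i)\|$. By (1), $\|x_{t+1}-\theta_{t+1}\|\le\|\tilde x_{t+1}-\theta_t\|+v_t$. Both norms are at most $2$, so

$$\|x_{t+1}-\theta_{t+1}\|^2\le\|\tilde x_{t+1}-\theta_t\|^2+4v_t.$$

The initial distance is at most one. Summing over $I$ therefore bounds the copy's regret by $\sqrt{|I|}(1+2V_I(i))$. In terms of rewards, this implies

$$\sum_{t\in I}\big(r_t(\theta_t)-r_t(x_t)\big)\le\sqrt{|I|}\,\big(1+V_I(i)\big). \tag{4}$$

*Regret to a running copy.* By concavity of $r_t$, the update (2) does not increase the sum of the weights of all copies, whether running or not. The weights stay positive and initially sum to less than $2NT$. Hence each is at most $2NT$.

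Suppose $(i,I)$ is run, and let $\delta_t=r_t(x_t)-r_t(\hat\theta_t)\in[-1,1]$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\lambda_I\sum_{t\in I}\delta_t-\lambda_I^2|I|\le\ln(2NT)\le\Lambda.$$

If $|I|\ge4\Lambda$, this gives $\sum_{t\in I}\delta_t\le2\sqrt{\Lambda|I|}$. Otherwise the same bound follows from $\delta_t\le1$. Thus

$$W_I\ge A_I(i)\quad\text{whenever }(i,I)\text{ is run}. \tag{5}$$

We now drop the argument $i$. The definition of the credit implies

$$\min\{A_I,\ S_I^-+\kappa\sqrt{|I|}\}\le S_I\le\max\{A_I,\ S_I^-\}. \tag{6}$$

*Part (a).* Credits are nonnegative, so $S_I\ge0$. The other two claims follow by induction from the right side of (6). For the first, use $A_I\le|I|$. For the second, use (5), the additivity and nonnegativity of $W$, and the fact that a model tracked on $I$ is tracked on both halves.

*Part (b).* Write $F_I=\sum_{t\in I}r_t(\theta_t)$. We first claim that

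$$V_I\le1\quad\Longrightarrow\quad S_I\ge F_I-\kappa\sqrt{|I|}. \tag{7}$$

This is immediate when $|I|=1$. For a longer block, (4) gives

$$A_I\ge F_I-(2+2\sqrt\Lambda)\sqrt{|I|}\ge F_I-\kappa\sqrt{|I|}.$$

Induction on the two halves gives

$$S_I^-+\kappa\sqrt{|I|}\ge F_I-(\sqrt2-1)\kappa\sqrt{|I|}.$$

The left side of (6) now proves (7).

If $V_I>1$, partition $I$ into the maximal blocks $B$ with $V_B\le1$. This is possible because singletons have $V_B=0$. The parent of each piece has deviation greater than one, so there are at most $\min\{2V_I,|I|/L\}$ pieces of length $L$. Since credits are nonnegative, $S_I$ is at least the sum of the scores of the pieces. By (7),

$$F_I-S_I\le\kappa\sum_{L=1,2,4,\dots}\sqrt L\,\min\{2V_I,|I|/L\}\le7\kappa\sqrt{2V_I|I|},$$

where we split the sum at $L=|I|/(2V_I)$. Since $7\sqrt2<10$, this proves (b). $\square$

### A.2 Proof of Theorem 3

**Lemma 7 (Better of two).** *Let $a_0,a_1,a_2$ be independent and identically distributed in an interval of length $u>0$. Then $\mathbb E\,2^{(a_0-\max\{a_1,a_2\})/u}\le1$.*

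*Proof.* Condition on the ordered values $a_{(1)}\ge a_{(2)}\ge a_{(3)}$, and put $y=2^{(a_{(1)}-a_{(2)})/u}\in[1,2]$. By symmetry, the conditional expectation is at most $(y+2/y)/3$. This is at most one on $[1,2]$. $\square$

**Lemma 8 (All scores are nearly attained).** *With probability at least $1-1/T$, every block $I$ and model $i$ satisfy $S_I(i)\le W_I+\rho\sqrt{|I|}$.*

*Proof.* All credits and scores are nonrandom. Fix a block $P$ of length $bL$, split it into consecutive blocks $I_1,\dots,I_b$ of length $L$, and put

$$u=\rho\sqrt L=8\kappa\sqrt{bL/q}.$$

Write $\hat S_s=\hat S_{I_s}$ and $\bar S_s=\mathbb E\hat S_s$. Then $\bar S_s(i)\le S_{I_s}(i)$.

*Step 1: bias.* The sum $\sum_s\bar S_s(i)$ includes exactly the credits of the blocks in $P$ of length at most $qL$. The blocks of any length $L_0$ contribute at most $\kappa bL/\sqrt{L_0}$ to $S_P(i)$. Summing over the powers of two $L_0>qL$ gives

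$$S_P(i)-\sum_{s=1}^b\bar S_s(i)\le3.5\,\kappa b\sqrt{L/q}\le\tfrac12\sqrt b\,u. \tag{8}$$

*Step 2: sampling error.* For fixed $i$ and $s$, the summands $X_B=G_B(i)\mathbf 1[i\in E_B]/q$ in (3) are independent. They satisfy $0\le X_B\le\kappa\sqrt{L/q}\le u$. At most $J$ block lengths occur, so

$$\sum_B\mathbb EX_B^2\le\frac{J\kappa^2L}{q}=\frac{Ju^2}{64b}.$$

Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E\,2^{\pm(\hat S_s(i)-\bar S_s(i))/u}\le e^{J/(64b)}\le T^{1/b}. \tag{9}$$

*Step 3: the leaders.* Define

$$a_s(i)=\max\Big\{S_{I_s}(i),\ \max_jS_{I_s}(j)-u\Big\}.$$

For each $s$, these numbers lie in an interval of length $u$. Let $z_s$ be the larger of the values of $a_s$ at the two leaders of $I_s$, and set

$$\Psi_s=\sum_{i=1}^N2^{\sum_{s'\le s}(\hat S_{s'}(i)-z_{s'})/u},\qquad\Psi_0=N.$$

Since $z_{s'}$ does not depend on $i$,

$$\Psi_s/\Psi_{s-1}=\sum_ip_{I_s}(i)\,2^{(\hat S_s(i)-z_s)/u}.$$

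Condition on all draws made before the first round of $I_s$. The leaders of $I_s$ are then independent samples from $p_{I_s}$, and they are independent of the sets $E_B$ with $B\subseteq I_s$. Apply (9), then $\bar S_s\le a_s$, and then Lemma 7, viewing the sum over $i$ as a third sample from $p_{I_s}$. This bounds the conditional expectation of the ratio by $T^{1/b}$. Hence $\mathbb E\Psi_b\le NT$.

By (9) and independence across $s$, the variable

$$\Psi'=\sum_{i=1}^N2^{\sum_{s\le b}(\bar S_s(i)-\hat S_s(i))/u}$$

also has mean at most $NT$. There are at most $T$ choices of $P$. By Markov's inequality and a union bound, with probability at least $1-1/T$ both $\Psi_b$ and $\Psi'$ are at most $2NT^3\le2^{3\Lambda}$ for every $P$. On this event, for all $P$ and $i$,

$$\sum_{s=1}^b\bar S_s(i)\le\sum_{s=1}^bz_s+6\Lambda u\le\sum_{s=1}^bz_s+\tfrac12\sqrt b\,u. \tag{10}$$

*Step 4: induction.* Work on this event. For blocks with $|I|<b$, the claim follows from $S_I(i)\le|I|\le\rho\sqrt{|I|}$ and $W_I\ge0$.

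For $P$ as above, the induction hypothesis gives $W_{I_s}\ge\max_jS_{I_s}(j)-u$. By Lemma 2(a), $W_{I_s}$ is also at least the score of each leader. Therefore $W_{I_s}\ge z_s$. Combining (8) and (10) yields

$$S_P(i)\le W_P+\sqrt b\,u=W_P+\rho\sqrt{|P|}.\qquad\square$$

To prove the theorem, partition the given interval $I$ into its maximal blocks. There are at most two of each length, so the square roots of their lengths sum to at most $7\sqrt{|I|}$. Apply Lemma 2(b) and Lemma 8 to each block. Loss differences are twice the corresponding reward differences, so the regret on $I$ is at most

$$14\sqrt{|I|}\Big(\rho+10\kappa\sqrt{1+V_I(i)}\Big).$$

Since $b<288\Lambda^2$, we have $\rho\le C\Lambda^{3/2}\sqrt{N/h}$.

If every copy is run, every model is tracked on every block. Lemma 2(a) then replaces Lemma 8, and the term involving $\rho$ disappears. $\square$

### A.3 Proof of Theorem 4

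Use the centers of an optimal cover by $N$ balls as candidates. For $\boldsymbol\theta\in\mathcal C(M,V)$, split the horizon into at most $M$ intervals on which the comparator's parameter is constant. On each interval $I$, choose the nearest candidate $i_I$. By (1),

$$\sum_IV_I(i_I)\le V+T\varepsilon_N.$$

Regret never exceeds $2T$, so the failure event in Theorem 3 adds at most $2$ to its expectation. That theorem and the Cauchy–Schwarz inequality give

$$\mathbb ER_T(\boldsymbol\theta)\le C\Lambda^{3/2}\sqrt{MTN/h}+C\sqrt{\Lambda T(M+V+T\varepsilon_N)}.$$

If $\Gamma\ge T$, the randomized claim is trivial. Otherwise take the $N$ that attains $\Gamma$, so that $N\le kT$ and $\Lambda\le C\log(kT)$. Put $h=\min\{N,\lfloor k/(3J^2)\rfloor\}$. The budget is respected, and $N/h\le1+6J^2N/k$. Substitution, together with the bound $2T$, proves the claim.

For the deterministic claim, take $N=\lfloor k/J\rfloor$ and run every copy. $\square$

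### A.4 Proof of Theorem 5

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. We use two standard facts.

- If $Z$ is uniform on the unit sphere of $\mathbb R^D$ and $\|x\|\le1$, then $\Pr(\langle x,Z\rangle>1/4)\le e^{-D/32}$ [15, Lemma 2.2].
- A sum $Y$ of $K$ independent uniform signs satisfies $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{K/3}$, by Hölder's inequality.

The first lemma bounds the number of states that can be carried through chains of random matrices.

**Lemma 9 (Cost of transporting states).** *Let $d>N$. Let $U_{\tau,j}$, for $\tau$ in a finite set and $1\le j\le L$, be independent Haar-distributed orthogonal $d\times d$ matrices, and put $U_\tau=U_{\tau,L}\cdots U_{\tau,1}$. Suppose a randomized procedure adaptively requests at most $Q_0$ products $U_{\tau,j}x$ and names at most $Q_0$ tests $(\tau,x)$ with $\|x\|\le1$. Define*

$$H_\tau=\{i\le N:\ \langle x,U_\tau\mathbf e_i\rangle>1/2\text{ for some test }(\tau,x)\}.$$

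*Then*

$$\mathbb E\sum_\tau|H_\tau|\le\frac{16Q_0}{L}+NQ_0\,e^{-(d-N)/32}.$$

*Proof.* Condition on the procedure's random seed and on all the answers it receives. The tests are now fixed. Each request is determined by the seed and the earlier answers, and its answer constrains only one matrix. By induction on the requests, the matrices remain independent, and each is uniform among the orthogonal matrices consistent with its answers.

For each $\tau$, choose the index $j$ for which the span of the vectors submitted to $U_{\tau,j}$ has the smallest dimension, and call that dimension $D_\tau$. Then $\sum_\tau D_\tau\le Q_0/L$.

Fix $\tau$. If $D_\tau\ge N$, then $|H_\tau|\le16D_\tau$ trivially. Otherwise, condition also on the other $L-1$ matrices of this chain. Let $P$ be the orthogonal projection onto the chosen span, and put

$$z_i=U_{\tau,j-1}\cdots U_{\tau,1}\mathbf e_i.$$

The $z_i$ are orthonormal, so $\sum_i\|Pz_i\|^2\le D_\tau$. Hence at most $16D_\tau$ indices have $\|Pz_i\|>1/4$.

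Take any other index $i$ and any test $(\tau,x)$. With $x'=(U_{\tau,L}\cdots U_{\tau,j+1})^{\top}x$,

$$\langle x,U_\tau\mathbf e_i\rangle\le\tfrac14+\langle x',U_{\tau,j}(z_i-Pz_i)\rangle.$$

The vector $U_{\tau,j}(z_i-Pz_i)$ is uniform on a sphere of radius at most one in a fixed subspace of dimension $d-D_\tau>d-N$. The right side therefore exceeds $1/2$ with probability at most $e^{-(d-N)/32}$. Summing over indices, tests and chains proves the lemma. $\square$

**Lemma 10 (Hard instances).** *Put $Q=kT$ and $c_0=10^{-7}$. Let $N,L,M$ be positive integers with $4LM\le T$. Suppose $\alpha_1,\dots,\alpha_N\in\mathcal A$ have pairwise distances at least $2/L$, and let $\Theta$ be the unit ball in dimension $d\ge N+32\ln Q+400$. Consider an unrestricted Forecaster with budget $k$, and assume one of the following:*

*(a) $Q\le c_0MNL$;*

*(b) the Forecaster is deterministic, $M=1$ and $N\ge1000k$.*

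*Then, on some instance with linear losses, its expected regret against a comparator in $\mathcal C(M,0)$ is at least $T/(160\sqrt L)$.*

*Proof.* **The instance.** Form $M$ consecutive segments, each consisting of $\lfloor T/(4LM)\rfloor$ epochs of $4L$ rounds. There are at least $T/(8L)$ epochs in all. Any remaining rounds have zero losses and zero maps.

Draw independently:

- a uniform index $i_s\in\{1,\dots,N\}$ for each segment $s$;
- Haar matrices $U_{\tau,1},\dots,U_{\tau,L}$ for each epoch $\tau$;
- a uniform sign $y_t$ for each of the last $K=2L-1$ rounds of each epoch.

In rounds that have a sign, the loss is $\ell_t(\theta)=-y_t\langle\mathbf e_1,\theta\rangle$. All other losses are zero. Let $Y_\tau$ be the sum of the signs in epoch $\tau$, and put $f_\tau=\operatorname{sign}Y_\tau\in\{\pm1\}$.

Define

$$v(\alpha)=\sum_{i=1}^N\big(1/L-\mathrm{dist}(\alpha,\alpha_i)\big)_+\,\mathbf e_i.$$

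At most one term is nonzero, and $v(\alpha_i)=\mathbf e_i/L$. The map $v$ is $1$-Lipschitz. This is clear unless $\alpha$ and $\beta$ activate different terms $i$ and $j$, in which case

$$\|v(\alpha)-v(\beta)\|\le2/L-\mathrm{dist}(\alpha,\alpha_i)-\mathrm{dist}(\beta,\alpha_j)\le\mathrm{dist}(\alpha,\beta).$$

In epoch $\tau$ of segment $s$, the models are as follows.

| Round within the epoch | $\Phi_t(\theta,\alpha)$ |
|---|---|
| $1,\dots,L$ | $\Pi(\theta+v(\alpha))$ |
| $L+j$, for $1\le j\le L$ | $U_{\tau,j}\theta$ |
| $2L+1$ (the *readout*) | $f_\tau\big(\langle\theta,U_\tau\mathbf e_{i_s}\rangle-\tfrac12\big)_+\mathbf e_1$ |
| $2L+2,\dots,4L-1$ | $\theta$ |
| $4L$ | $0$ |

All of these map the ball into itself and satisfy (1).

The comparator starts at $0$ and uses parameter $\alpha_{i_s}$ in segment $s$, so it belongs to $\mathcal C(M,0)$. In each epoch it moves to $\mathbf e_{i_s}$ and then to $U_\tau\mathbf e_{i_s}$, and it spends the last $K$ rounds at $f_\tau\mathbf e_1/2$. Its gain, meaning its negative loss, is $|Y_\tau|/2$. The expected gain is at least $\frac12\sqrt{K/3}>0.288\sqrt K$.

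**Case (a): the hint is rarely found.** Say that segment $s$ is *hit* if some evaluation of one of its readouts returns a nonzero vector. Let $p_s$ be the probability of this event.

Compare the real run with the *muted run*, which uses the same randomness but replaces the readouts of segment $s$ by the zero map. The runs agree until the first hit in that segment is answered. The muted run and the matrices are jointly independent of $i_s$.

Put $Q_0=400Q/M$, and let $Q_s$ count the evaluations of maps in segment $s$ during the real run. Apply Lemma 9 to the first $\lfloor Q_0\rfloor$ such evaluations in the muted run, treating readout evaluations as tests. The signs and the other segments are independent of this segment's matrices, so they count as part of the procedure's seed.

If the segment is hit and $Q_s\le Q_0$, then $i_s\in\bigcup_\tau H_\tau$. Since $i_s$ is uniform and independent of these sets,

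$$p_s\le\Pr(Q_s>Q_0)+\frac{16Q_0}{NL}+Q_0e^{-(d-N)/32}.$$

Using $\sum_sQ_s\le Q$, assumption (a) and the lower bound on $d$, we get

$$\frac1M\sum_sp_s\le\frac1{400}+\frac1{200}+\frac1{400}=\frac1{100}. \tag{11}$$

**Case (a): the Forecaster's gain.** Fix an epoch $\tau$ in segment $s$ and one of its last $K$ rounds $t$. Let $a_t$ and $a_t^0$ be the first coordinates of the predictions in the real and muted runs.

Let $\mathcal F_t$ be generated by the seed, all matrices and hidden indices, the signs of the other epochs, and the signs of epoch $\tau$ before $t$. Then $a_t^0$ is $\mathcal F_t$-measurable, so $\mathbb E[y_ta_t^0]=0$. The value $a_t$ is determined by $\mathcal F_t$ and $f_\tau$. With $\mu_t=\mathbb E[y_t\mid\mathcal F_t,f_\tau]$, it follows that

$$\mathbb E[y_ta_t]=\mathbb E[\mu_t(a_t-a_t^0)]\le2\,\mathbb E\big[|\mu_t|\,\mathbf 1[s\text{ is hit}]\big].$$

Pinsker's inequality bounds $\mathbb E\mu_t^2$ by twice the conditional mutual information $\mathrm I(y_t;f_\tau\mid\mathcal F_t)$. By the chain rule, these informations sum over the epoch to at most the entropy of $f_\tau$, which is $\ln2$. Cauchy–Schwarz now bounds the Forecaster's expected gain in the epoch by

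$$2\sqrt{p_sK\textstyle\sum_t\mathbb E\mu_t^2}\le2\sqrt{2\ln2\cdot Kp_s}.$$

By (11) and Jensen's inequality, the average of this bound over epochs is less than $0.236\sqrt K$. The expected regret is therefore at least

$$0.05\sqrt K\cdot\frac{T}{8L}\ge\frac{T}{160\sqrt L}.$$

The instance is independent of the Forecaster's seed, so some fixed realization attains this bound.

**Case (b).** Run the deterministic Forecaster with every readout muted, and form the sets $H_\tau$ from this run. Restore the readout of epoch $\tau$ exactly when the hidden index $i_1$ is not in $H_\tau$. Every answer is unchanged, so the run on this new instance is the muted run. In particular, each prediction is independent of the current sign, and the Forecaster's expected gain is zero.

Put $p_\tau=\Pr(i_1\in H_\tau)=\mathbb E|H_\tau|/N$. Lemma 9 with $Q_0=Q$ shows that the average of $p_\tau$ over epochs is at most

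$$\frac{8L}{T}\cdot\frac{16Q}{NL}+Qe^{-(d-N)/32}\le\frac{128k}{N}+e^{-12.5}<0.13.$$

The trajectory with parameter $\alpha_{i_1}$ gains $\frac12|Y_\tau|\mathbf 1[i_1\notin H_\tau]$ in epoch $\tau$. By Cauchy–Schwarz, this has mean at least $\frac12\big(\sqrt{K/3}-\sqrt{Kp_\tau}\big)$. The average over epochs exceeds $0.05\sqrt K$, and we conclude as in case (a). $\square$

We now prove the theorem. It suffices to obtain each term under the square root separately, since a sum of three terms is at most three times the largest.

*The terms $M$ and $V$.* This is the usual block argument, as in [2]. Use the losses $-y_t\langle\mathbf e_1,\theta\rangle$ with independent uniform signs in all rounds, and use nonrandom models. Every Forecaster then has expected loss zero.

Split the horizon into $m\le T$ intervals of length at least $T/(2m)$. A comparator that takes the better of $\pm\mathbf e_1/2$ on each interval has expected gain at least $\sqrt{mT/24}$. With identity models it belongs to $\mathcal C(1,m-1)$. With

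$$\Phi_t(\theta,\alpha)=\big(\min\{1,\mathrm{dist}(\alpha,\alpha_0)\}-\tfrac12\big)\mathbf e_1,$$

where $\alpha_0$ is an endpoint of a diameter of $\mathcal A$, it belongs to $\mathcal C(m,0)$. Taking $m=\min\{T,\lfloor V\rfloor+1\}$ in the first case and $m=M$ in the second gives the lower bound

$$c\sqrt{T\min\{T,M+V\}}. \tag{12}$$

*Separated parameters.* If $\varepsilon_N>0$, then for any set of at most $N$ points, some point of $\mathcal A$ is at distance at least $\varepsilon_N$ from the set. Choosing points successively gives $N$ parameters with pairwise distances at least $\varepsilon_N$.

*The term $\Gamma$.* Put $g=\min\{T,\Gamma\}$. If $g<32M/c_0$, then (12) suffices. Otherwise let

$$N=\Big\lfloor\frac{gk}{2M}\Big\rfloor\ge\frac{gk}{4M},\qquad L=\Big\lceil\frac{4T}{c_0g}\Big\rceil\le\frac{8T}{c_0g}.$$

Since $MN/k\le g/2$, the definition of $\Gamma$ gives $\varepsilon_N\ge g/(2T)\ge2/L$. Also $4LM\le T$ and $c_0MNL\ge kT$. Lemma 10(a) gives regret at least $c\sqrt{Tg}$.

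*Deterministic Forecasters.* Put $N=1000k$ and $g=\min\{T,T\varepsilon_N\}$. If $g<16$, then (12) suffices. Otherwise $L=\lceil2T/g\rceil\le4T/g$ satisfies $4L\le T$ and $2/L\le\varepsilon_N$. Lemma 10(b) gives regret at least $c\sqrt{Tg}$ against $\mathcal C(1,0)\subseteq\mathcal C(M,V)$.

In both applications $N\le1000Q$, so $d\ge2000Q$ meets the dimension condition of Lemma 10.

*Streaming Forecasters in low dimension.* In dimension $d\ge C\log(2N)$ there are unit vectors $\xi_1,\dots,\xi_N$ with pairwise inner products at most $1/8$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

In the instance of Lemma 10, use $\xi_i$ in place of $\mathbf e_i$ in the definition of $v$ and in the inner product of the readout. Replace all matrices by the identity. If $\|x\|\le1$ and $\langle x,\xi_i\rangle>1/2$ for $m\ge1$ indices, then summing those vectors gives $m/2<\sqrt{m+m^2/8}$. Hence $m<8$.

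A streaming Forecaster evaluates each readout at most $k$ times. Within any segment, therefore,

$$\sum_\tau|H_\tau|\le8k\cdot\frac{T}{4LM}\le\frac{16Q_0}{L}$$

for either value of $Q_0$ used above. This inequality replaces Lemma 9, with no exponential error term. The rest of the proof is unchanged. $\square$

### A.5 Proof of Corollary 6

For $N$ unrelated models, $\varepsilon_j=2$ when $j<N$ and $\varepsilon_j=0$ when $j\ge N$. Hence $\min\{T,\Gamma\}=\min\{T,MN/k\}$.

For the cube, comparison of volumes and a regular grid give

$$\tfrac12N^{-1/n}\le\varepsilon_N\le N^{-1/n}.$$

The quantities $TN^{-1/n}$ and $MN/k$ are equal at $N=(kT/M)^{n/(n+1)}\ge1$. It follows that $\Gamma$ is within absolute constant factors of $T(M/(kT))^{1/(n+1)}$. Likewise, $\varepsilon_{1000k}\ge ck^{-1/n}$ and $\varepsilon_{\lfloor k/J\rfloor}\le2Jk^{-1/n}$. Substituting these estimates into Theorems 4 and 5 proves all three statements. $\square$
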